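# FedEnvelope: Near-Minimax Regret for Every Client in Linear MDPs with Private Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated reinforcement learning may use different encoders, none of which can be evaluated by another client. Existing regret guarantees require a shared feature map, and the analysis of FedQHD for heterogeneous encoders covers one static aggregation step. We give a guarantee for the full online process.

Suppose that $N$ clients each play $T$ episodes in the same horizon-$H$ MDP, and that each encoder separately makes this MDP approximately linear, with known error $\zeta$. Nothing is assumed about the angles between encoders. Let $d$ and $D$ be the smallest and largest encoder dimensions. With i.i.d. initial states, our algorithm, *FedEnvelope*, gives **every** client expected regret
$$
\tilde O\big(d\sqrt{H^3T/N}+d^4H^4+\sqrt{dD}\,H^3\zeta T\big).
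$$
With adversarial initial states, this bound holds on average over clients. The first term is minimax optimal up to logarithms, even when all data are pooled and the smallest encoder is shared. The expected number of transmitted scalars and visited states is polylogarithmic in $T$. The result applies to independent random Fourier encoders on sufficiently smooth MDPs. It does not pass through a common representation: we show that building a low-dimensional one that agrees at all states can require $\Omega(\zeta^2|\mathcal S|)$ bits.

## 1 Introduction

Federated reinforcement learning (FedRL) aims to let $N$ agents learn as fast as one agent holding all their data, while communicating little. With a shared linear feature map, Liang et al. (2026) obtain this linear speedup with communication logarithmic in the number of episodes.

Clients need not share a feature map. Hou et al. (2026) introduced FedQHD for clients with different encoders and linear readouts. Its server averages Q-values on a set of anchor states, and each client fits this teacher by ridge regression. Their bound on the resulting federation gap contains a floor involving the principal angles between encoders, and they leave the online dynamics unanalyzed. The main question is therefore open: *can each client learn at the pooled-data rate when it cannot evaluate anyone else's encoder?*

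Three obstacles arise, even when every encoder is accurate.

1. Clients bootstrap from different value functions. Pooling their regressions estimates a matrix-weighted mixture of Bellman backups, which need not be the backup of any function.
2. A common teacher can be evaluated only at states that are communicated. Labeling all transitions this way costs communication linear in $T$.
3. Clients follow different policies, so one client may pay for most of the group's exploration.

FedEnvelope addresses these in turn. Its teacher is the pointwise *minimum* of the clients' optimistic values. It evaluates that teacher on a small, adaptively sampled anchor set and uses local values as control variates elsewhere. Random audits then expose disagreements that would concentrate regret on one client.

Our contributions are:

- **Linear speedup without a shared encoder.** If each encoder approximates all Bellman backups to a known accuracy $\zeta$, the group regret is $\tilde O(d\sqrt{H^3NT})$ plus burn-in and misspecification terms. Communication is polylogarithmic in $T$. No angle, condition number or coverage coefficient appears (Theorem 1).
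- **A guarantee for every client.** With i.i.d. initial states, each client pays $O(1/N)$ of the group bound. Its leading term depends on the smallest dimension in the federation, however large its own encoder is (Theorem 2).
- **Random features and a barrier to alignment.** The theorems cover independent random Fourier encoders on smooth MDPs (Corollary 1). In general, uniformly aligning approximate encoders can require communication linear in the number of states (Proposition 1).

## 2 Related Work

**Federated RL with a shared feature map.** Dubey and Pentland (2021) and Min et al. (2023) study cooperative exploration in linear MDPs. Fed-LSVI (Liang et al., 2026) attains group regret $\tilde O(\sqrt{Nd^3H^4T})$ using $\tilde O(N^2d^3H+Nd^3H^2)$ scalars. It requires every agent to relabel its own data with the same value function, which private encoders prevent.

**Federation across different models.** FedHQL (Fan et al., 2023), FedHPD (Jiang et al., 2025) and FedQHD exchange predictions on shared states. For supervised kernel regression, Afonin and Karimireddy (2022) show that repeated distillation can lose information. We know of no earlier regret bound with linear speedup for private encoders.

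**Optimal exploration in linear MDPs.** Jin et al. (2020) introduced LSVI-UCB. He et al. (2023) and Agarwal et al. (2023) attained $\tilde O(d\sqrt{H^3K})$ regret over $K$ episodes, matching Zhou et al. (2021). Our monotone optimistic and pessimistic values, rare updates and variance weights are adapted from He et al.

**Sampling and design.** Our estimator combines inverse-probability correction (Robins et al., 1994), reference-advantage decomposition (Zhang et al., 2020) and online subsampling (Kong et al., 2021). Calibration uses local search for D-optimal design (Madan et al., 2019) and the extrapolation argument of Lattimore et al. (2020). The likelihood-ratio property of softmax is the one behind the exponential mechanism (McSherry and Talwar, 2007).

**Positioning of FedEnvelope.** We keep FedQHD's anchor interface and least-squares compilation. The new ingredients are the envelope teacher, a regression on that teacher although no party can evaluate it alone, and the audits. Compared with Fed-LSVI, we remove the shared feature map and improve the leading term by $\sqrt{dH}$. In exchange, we publish some visited states and have larger polynomial factors in communication.

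## 3 Preliminaries

An episodic MDP has state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, transition kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. Transitions and rewards are unknown. For $z=(s,a)$ write
$$
P_hf(z)=\mathbb E_{s'\sim P_h(\cdot|z)}f(s'),\qquad \mathcal T_hf=r_h+P_hf,\qquad \mathbb V_hf=P_hf^2-(P_hf)^2 .
$$
Thus $Q_h^\star=\mathcal T_hV^\star_{h+1}$ and $V_h^\star=\max_aQ_h^\star$. All value functions vanish at step $H+1$.

We write $\|x\|_A=\sqrt{x^\top Ax}$, and $[x]_c$ for $x$ clipped to $[0,c]$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(4NTDH|\mathcal A|)$. Routine measurability questions are suppressed.

## 4 Problem Formulation

**Private encoders.** Client $i$ has a bounded encoder $\Phi_i:\mathcal S\times\mathcal A\to\mathbb R^{D_i}$, whose linearly independent coordinates span a space $\mathcal F_i$. *Private* means that only client $i$ can evaluate $\Phi_i$. Label the clients so that $d=D_1=\min_iD_i$, and let $D=\max_iD_i$.

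**Assumption 1 (Each encoder is adequate).** There is a known $\zeta\in[0,1]$ such that, for all $i$, $h$ and $f:\mathcal S\to[0,H]$, some $g\in\mathcal F_i$ satisfies $\|\mathcal T_hf-g\|_\infty\le\zeta H$.

This holds if each encoder separately makes the MDP approximately linear in the sense of Jin et al. (2020). It is stronger than approximating $Q^\star$ alone. It allows the spaces $\mathcal F_i$ to intersect only in zero.

**Federated learning objective.** At each of $T$ time steps, all $N$ clients play one episode in independent copies of the MDP. Between time steps they may communicate through a server. Initial states may depend arbitrarily on earlier time steps unless stated otherwise.

Number the $K=NT$ episodes by time step and then by client. Episode $t$ has client $i(t)$, policy $\pi_t$ and state-action pairs $z_{t,h}=(s_{t,h},a_{t,h})$. Client $i$ has regret
$$
\mathrm{Reg}_i=\sum_{t:\,i(t)=i}\big(V_1^\star-V_1^{\pi_t}\big)(s_{t,1}).
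$$
As in Liang et al. (2026), we count communicated scalars. Published states are counted separately.

## 5 FedEnvelope: Function-Space Federation with an Envelope Teacher

For a large absolute constant $C_0$, set
$$
\ell=\log(4DHK),\qquad \epsilon=4\sqrt D\,\zeta+\frac1{HK},\qquad \beta=40\sqrt{d\ell}+2\epsilon\sqrt{HK},
$$
$$
\Gamma=C_0d^3H\ell^2,\qquad \kappa=\Gamma/\beta^2,\qquad J=11d\ell,\qquad \eta=2\sqrt J\,\epsilon H,\qquad \nu=\eta H\log(e|\mathcal A|).
$$
Here $\epsilon H$ is the error after calibration, $\beta$ is a confidence radius, $\Gamma$ bounds a metric entropy, and $\eta$ is the tolerated disagreement. Note that $\epsilon H\le\eta\le\nu$. The target for the group regret is
$$
\bar B=d\ell\sqrt{H^3K}+d^4H^4\ell^3+NdH^2\ell+HK\nu. \tag{1}
$$
We assume $\nu\le1$, since otherwise $\bar B$ exceeds the trivial bound $HK$. Appendix A summarizes the protocol.

### 5.1 Calibration

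Before learning, client $i$ chooses $2D_i$ pairs $z_{il}$, with repetitions allowed. Let $X_i$ have rows $\Phi_i(z_{il})^\top$. The pairs are chosen so that $\det(X_i^\top X_i)>0$ and no single replacement multiplies this determinant by more than $1+1/(2D_i)$. Such a choice exists by boundedness and does not depend on the MDP.

Client 1 changes basis so that $X_1^\top X_1=I$, and reports $\Phi_1$ at all the chosen pairs. Client $i$ compiles these values by least squares:
$$
\alpha_i(z)=X_i(X_i^\top X_i)^{-1}\Phi_i(z),\qquad \psi_i(z)=\sum_l\alpha_{il}(z)\,\Phi_1(z_{il})\in\mathbb R^d .
$$
The maps $\psi_i$ may still be far apart. They are only guaranteed to give similar predictions on the unknown parameters of true backups.

### 5.2 Local values and the teacher

Learning proceeds in rounds. In round $k$ the server broadcasts matrices $\Lambda_h^k,M^k\succ0$ and vectors $w_h^{k,+},w_h^{k,-},w_h^{k,\circ}$. Define
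$$
u^k_{i,h}(z)=\|\psi_i(z)\|_{(\Lambda_h^k)^{-1}},\qquad b^k_{i,h}=\min\{\beta u^k_{i,h},H\}+2\nu,\qquad \rho^k(x)=\sqrt J\,\|x\|_{(M^k)^{-1}} .
$$
We call $b$ the *width*. The norm $\rho^k$ is small in directions that audits have shown to be irrelevant. Client $i$ forms
$$
Q^{k,+}_{i,h}(z)=\min_{k'\le k}\ \min_{\|x\|\le\sqrt{2D}}\Big[x^\top w_h^{k',+}+\beta\|x\|_{(\Lambda_h^{k'})^{-1}}+\rho^k\big(\psi_i(z)-x\big)+\epsilon H\Big]_H, \tag{2}
$$
$$
Q^{k,-}_{i,h}(z)=\max_{k'\le k}\Big[\psi_i(z)^\top w_h^{k',-}-\beta u^{k'}_{i,h}(z)-\epsilon H\Big]_H .
$$
The choice $x=\psi_i(z)$ in (2) gives the usual optimistic value. The client sets $V^{k,\pm}_{i,h}=\max_aQ^{k,\pm}_{i,h}$ and plays
$$
\pi^k_{i,h}(a|s)\propto\exp\big(Q^{k,+}_{i,h}(s,a)/(\eta H)\big).
$$
The teachers are the envelopes
$$
U_h^{k,+}=\min_iV^{k,+}_{i,h},\qquad U_h^{k,-}=\max_iV^{k,-}_{i,h}.
$$
The regret recursion needs $V^\star\le U^+\le V_i^+$ for every $i$. The minimum of optimistic values has this property, whereas their mean generally does not. To estimate variances we also use $V^\circ=(V^+)^2/(2H)$ and $U^\circ=(U^+)^2/(2H)$. Below, $\bullet$ ranges over $\{+,-,\circ\}$.

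### 5.3 Anchor-corrected regression

Fix a step $h$ and suppress it. Suppose that in episode $t$, during round $k(t)$, client $i$ observes $(z_t,r_t,s_t')$. Let $\psi_t,u_t,b_t$ be its quantities at $z_t$. It records
$$
V_t^\bullet=V^{k(t),\bullet}_{i,h+1}(s'_t),\qquad \Delta_t=V_t^+-V_t^-,\qquad p_t^\bullet=\big[\psi_t^\top w^{k(t),\bullet}-r_t\big]_H .
$$
It then computes a variance estimate, a gap estimate and a regression weight $\sigma_t^{-2}$:
$$
v_t=\big[2Hp_t^\circ-(p_t^+)^2+4Hb_t\big]_{H^2},\qquad g_t=\big[p_t^+-p_t^-+2b_t\big]_H,
$$
$$
A_t=H+v_t+\kappa Hg_t,\qquad \sigma_t^2=\max\{A_t,\ \kappa H\beta u_t,\ Nu_t^2\}. \tag{3}
$$
The weight does not depend on $s_t'$. The client publishes $s'_t$ as an anchor with probability
$$
q_t=\min\Big\{1,\ \frac1K+\frac{\kappa(\Delta_t^2+\beta^2u_t^2)}{\sigma_t^2}\Big\}. \tag{4}
$$
Let $I_t$ indicate publication. At the start of round $k$, for $h=H,\dots,1$, the federation computes
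$$
y_t^{k,\bullet}=r_t+V_t^\bullet+\frac{I_t}{q_t}\Big(U^{k,\bullet}_{h+1}(s'_t)-V_t^\bullet\Big),
$$
$$
\Lambda_h^k=H^{-2}I+\sum_{t:\,k(t)<k}\frac{\psi_t\psi_t^\top}{\sigma_t^2},\qquad w_h^{k,\bullet}=(\Lambda_h^k)^{-1}\sum_{t:\,k(t)<k}\frac{\psi_t\,y_t^{k,\bullet}}{\sigma_t^2}. \tag{5}
$$
The teacher is needed only at anchors. Each client uploads its own part of each sum.

### 5.4 Audits and synchronization

Initially $M^1=I/(25dH^2)$. Call a state $s$ *agreed* in round $k$ if
$$
\rho^k\big(\psi_i(s,a)-\psi_j(s,a)\big)\le\eta\qquad\text{for all }i,j,a .
$$
Let $F_t=\sum_hb_{t,h}\le3H^2$ and $\Theta=3\bar B/(Nd\ell)\ge3H^2$. After episode $t$, its client requests an audit with probability $F_t/\Theta$. It publishes the episode's $H$ states, and every client reports $\psi_i(s,a)$ there for all $a$.

If some state audited in this time step is not agreed, the server picks one violating difference $\delta$. It adds $\delta\delta^\top/(2\epsilon H)^2$ to $M$ and ends the round.

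Rounds also end when enough information has accumulated. Let $\tau_{t,h}=u_{t,h}^2/\sigma_{t,h}^2\le1/N$. A client sends a signal for step $h$ whenever its sum of $\tau_{t,h}$ within the round reaches a new positive multiple of $1/N$. The round ends after the first time step at which some $h$ has at least $N$ signals.

## 6 Theoretical Analysis

Assumption 1 is in force for Lemmas 1–3.

### 6.1 Regression on the Envelope Teacher

Say that $w\in\mathbb R^d$ *represents* $\mathcal T_hf$ if $\|w\|\le5\sqrt dH$ and $|\psi_i(z)^\top w-\mathcal T_hf(z)|\le\epsilon H$ for all $i$ and $z$.

**Lemma 1 (Calibration).** *We have $\|\psi_i(z)\|\le\sqrt{2D}$. For every $h$ and $f:\mathcal S\to[0,H]$, some vector represents $\mathcal T_hf$.*

**Lemma 2 (Few rounds).** *The matrix $M$ is updated at most $10d\ell$ times, and $|x^\top w|\le\rho^k(x)$ for all $x,k$ and every $w$ representing a backup. Moreover, $\sum_{t,h}\tau_{t,h}\le3dH\ell$, and there are at most $13dH\ell$ rounds.*

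**Lemma 3 (Confidence).** *With probability at least $1-1/K$, for all $k,h,\bullet$,*
$$
\|w_h^{k,\bullet}-w\|_{\Lambda_h^k}\le\beta\quad\text{for every }w\text{ representing }\mathcal T_hU^{k,\bullet}_{h+1}. \tag{6}
$$

*Proof.* See Appendices B and C. ∎

Thus the anchor-corrected regression has the usual radius $\tilde O(\sqrt d)$, plus misspecification, although the teacher labels few of the transitions.

### 6.2 Regret and Communication

**Theorem 1 (Group regret).** *Under Assumption 1, for arbitrary initial states, FedEnvelope satisfies*
$$
\frac1N\sum_i\mathbb E\,\mathrm{Reg}_i\ \lesssim\ \frac{\bar B}N=\tilde O\Big(d\sqrt{\frac{H^3T}{N}}+\frac{d^4H^4}{N}+dH^2+\sqrt{dD}\,H^3\zeta T\Big). \tag{7}
$$
*It uses $O(dH\ell)$ rounds and at most $2ND$ calibration pairs. With $m=d^6H^6+Nd^3H^5$, in expectation it publishes $\tilde O(m)$ visited states and sends $\tilde O(NdHm+NdD+N^2d^2H|\mathcal A|)$ scalars.*

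*Proof.* See Appendix D. ∎

**Theorem 2 (Every client).** *Under Assumption 1, if all initial states are i.i.d., then $\mathbb E\,\mathrm{Reg}_j\lesssim\bar B/N$ for every client $j$.*

*Proof.* See Appendix E. ∎

**Remark 1 (Optimality).** The first term in (7) dominates when $T\ge NH$, $NT\ge d^6H^5$ and $\zeta\le\sqrt{d/(DH^3NT)}$. For $d,H$ above absolute constants and $K\ge\mathrm{poly}(d,H)$, every learner has expected regret $\Omega(d\sqrt{H^3K})$ on some $d$-dimensional linear MDP with a fixed initial state (Zhou et al., 2021; see also He et al., 2023). One learner can simulate a federation with $K=NT$. Hence the first term is optimal up to logarithms, even with identical encoders and unlimited communication.

**Corollary 1 (Random Fourier encoders).** *Let $\mathcal S$ lie in the unit ball of $\mathbb R^p$, and let initial states be i.i.d. Suppose there are known $c_0,B_0>0$ such that every backup of a function $f:\mathcal S\to[0,H]$ has the form*
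$$
\mathcal T_hf(s,a)=\int e^{\mathrm i\omega^\top s}\mu(d\omega),\qquad \int e^{c_0\|\omega\|^2}|\mu|(d\omega)\le B_0H,
$$
*for a complex measure $\mu$ depending on $h,f,a$. Let client $i$ draw $\lceil C\log^{2p+1}(4|\mathcal A|HK)\rceil$ private frequencies from $\mathcal N(0,\varsigma_i^2I)$ and use their sines and cosines for each action. The bandwidths $\varsigma_i$ may be arbitrary in a fixed compact subset of $(0,\infty)$. Then every client has expected regret*
$$
\tilde O\big(|\mathcal A|\sqrt{H^3T/N}+|\mathcal A|^4H^4\big).
$$
*The constant $C$ and the hidden factors depend on $p,c_0,B_0$ and the bandwidth range.*

*Proof.* See Appendix F. ∎

One example is affine dynamics with Gaussian noise, wrapped periodically around a box, with trigonometric-polynomial rewards.

### 6.3 The Cost of a Common Representation

If $\zeta=0$, all backups lie in $\bigcap_i\mathcal F_i$, which suggests computing that space and running a shared-feature algorithm. For approximate encoders the intersection can be trivial. The next result shows that a uniform substitute can be expensive.

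**Proposition 1 (Uniform alignment).** *Let $0<\zeta\le1/3$, $|\mathcal S|=S\ge2$ and $|\mathcal A|=H=1$. Two clients hold encoders of dimension at most two. Suppose that a protocol, given only these encoders, lets them output maps $\varphi_1,\varphi_2:\mathcal S\to\mathbb R^{d'}$ with $\|\varphi_i(s)\|\le S$. Suppose also that for every input, with probability at least $0.9$:*

1. *$\|\varphi_1(s)-\varphi_2(s)\|\le0.1$ for all $s$;*
2. *for every MDP satisfying Assumption 1, some $\|w\|\le1$ has $\|\varphi_1^\top w-r_1\|_\infty\le0.1$.*

*Then the protocol sends $\Omega(\zeta^2S)-O(d'\log S)$ bits in the worst case.*

*Proof.* See Appendix G. ∎

## 7 Conclusion

When each private encoder makes the MDP linear to sufficient accuracy and initial states are i.i.d., every client can learn at the minimax pooled-data rate of the smallest encoder, up to logarithms and a burn-in. The angles between encoders play no role.

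The result concerns a new algorithm in episodic MDPs, and does not establish convergence of FedQHD itself. Calibration requires a search over state-action pairs that may be computationally hard. We have not analyzed finite-precision messages or optimized the polynomial factors. Whether the same regret is attainable without publishing any visited state remains open.

## Appendix A: Algorithm

Calibrate as in Section 5.1. Then repeat the following for rounds $k=1,2,\dots$ until $T$ time steps have elapsed.

1. For $h=H,\dots,1$:
   - Each client reports $V^{k,\pm}_{i,h+1}$ on all anchors from step $h$.
   - The server returns $U^{k,\pm}_{h+1}$ to each anchor's owner.
   - Clients upload their sums in (5), and the server broadcasts $\Lambda_h^k$ and $w_h^{k,\bullet}$.
2. Clients play $\pi_i^k$, weight their transitions by (3), sample anchors by (4), and send audit requests and signals.
3. When a condition in Section 5.4 is met, the server ends the round and broadcasts $M^{k+1}$.

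## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $i$ and let $\gamma(z)=\|\alpha_i(z)\|^2=\Phi_i(z)^\top(X_i^\top X_i)^{-1}\Phi_i(z)$. Replacing $z_{il}$ by $z$ multiplies the determinant by
$$
(1-\gamma(z_{il}))(1+\gamma(z))+\alpha_{il}(z)^2 .
$$
Sum over $l$ and use $\sum_l\gamma(z_{il})=D_i$. This gives $D_i(1+\gamma(z))+\gamma(z)\le2D_i+1$, so $\gamma(z)\le1$. Therefore $\|\alpha_i(z)\|_1\le\sqrt{2D}$ and $\|\Phi_1(z)\|\le1$, which yields $\|\psi_i(z)\|\le\sqrt{2D}$.

Choose $G_i\in\mathcal F_i$ within $\zeta H$ of $\mathcal T_hf$, and write $G_1=\Phi_1^\top w$. Since $\|G_1\|_\infty\le3H$, we have $\|w\|=\|X_1w\|\le3H\sqrt{2d}\le5\sqrt dH$. Least squares reproduces elements of $\mathcal F_i$, so
$$
\psi_i(z)^\top w=G_i(z)+\sum_l\alpha_{il}(z)(G_1-G_i)(z_{il}).
$$
This is within $(1+2\sqrt{2D})\zeta H\le\epsilon H$ of $\mathcal T_hf(z)$. ∎

**Lemma 2.** Each added difference has $\|\delta\|_{M^{-1}}>2\epsilon H$, so it at least doubles $\det M$. Also $\|\delta\|^2\le8D$ and $\epsilon\ge1/(HK)$. After $n$ updates,
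$$
2^n\le\big(1+50n(DHK)^2\big)^d .
$$
For $n=\lceil10d\ell\rceil$, the right side is at most $e^{5d\ell}<2^n$. Hence there are fewer than $10d\ell$ updates.

A representing vector has $|\delta^\top w|\le2\epsilon H$ for every difference $\delta$. Thus $\|w\|_M^2\le1+10d\ell\le J$, and Cauchy–Schwarz gives $|x^\top w|\le\rho^k(x)$.

Let $\tau_h^k$ be the sum of $\tau_{t,h}$ over round $k$. Before the round's last time step there are fewer than $N$ signals for $h$, and each client has unreported mass below $1/N$. The last time step adds at most $1$, so $\tau_h^k\le3$. Consequently,
$$
\log\det\Lambda_h^{k+1}-\log\det\Lambda_h^k\ge\log(1+\tau_h^k)\ge\tau_h^k/3 .
$$
Since $\sigma_t^2\ge H$, we always have $H^{-2}I\preceq\Lambda_h^k\preceq H^{-2}e^\ell I$. The increments therefore sum to at most $d\ell$ for each $h$, which bounds $\sum\tau_{t,h}$. A round ended by signals has $\tau_h^k\ge1$ for some $h$. So the number of rounds is at most $1+dH\ell/\log2+10d\ell\le13dH\ell$. ∎

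## Appendix C: Proof of Lemma 3

Call round $k$ *valid* if (6) holds in rounds $1,\dots,k$. Validity is determined at the start of the round.

### Step 1: Consequences of validity

Suppose $U^{k',+}_{h+1}\ge V^\star_{h+1}$, and let $w$ represent $\mathcal T_hU^{k',+}_{h+1}$. By (6) and Lemma 2, the expression inside the brackets in (2) is at least
$$
x^\top w+(\psi_i(z)-x)^\top w+\epsilon H\ \ge\ \mathcal T_hU^{k',+}_{h+1}(z)\ \ge\ Q_h^\star(z).
$$
The pessimistic expression is similarly at most $Q_h^\star(z)$. Backward induction gives, in a valid round,
$$
V^{k,-}_{i,h}\le U^{k,-}_h\le V_h^\star\le U_h^{k,+}\le V^{k,+}_{i,h}. \tag{8}
$$
At step $h$ this uses (6) only at steps $h'\ge h$. Since $\rho^k$ decreases with $k$, the teacher $U^{k,+}$ decreases with $k$. The teacher $U^{k,-}$ increases.

By (6), $\psi_i^\top w_h^{k,\bullet}$ is within $\beta u_{i,h}^k+\epsilon H$ of $\mathcal T_hU^{k,\bullet}_{h+1}$. Take $k'=k$ and $x=\psi_i(z)$ in (2), and use $\min\{\beta u+\epsilon H,H\}\le b-\nu$. Dropping $k$, we get
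$$
Q^+_{i,h}\le\mathcal T_hU^+_{h+1}+2b_{i,h}-2\nu,\qquad Q^-_{i,h}\ge\mathcal T_hU^-_{h+1}-2b_{i,h}. \tag{9}
$$
Also $|p_t^\bullet-P_hU^\bullet_{h+1}(z_t)|\le b_t$. Hence
$$
0\le v_t-\mathbb V_hU^+_{h+1}(z_t)\le8Hb_t,\qquad 0\le g_t-P_h(U^+_{h+1}-U^-_{h+1})(z_t)\le4b_t. \tag{10}
$$

### Step 2: A martingale inequality

The following is a variant of the self-normalized Bernstein inequality of Zhou et al. (2021).

**Lemma 4.** *Let $x_t\in\mathbb R^d$ be predictable, with $\Lambda_n=\lambda I+\sum_{t\le n}x_tx_t^\top\preceq\lambda e^\ell I$ for $n\le K$. Let $\xi_t$ be martingale differences with conditional variance at most $a^2/L$ and with $\|x_t\|_{\Lambda_{t-1}^{-1}}|\xi_t|\le a/L$. With probability at least $1-e^{3d\ell-L}$, the sums $S_n=\sum_{t\le n}x_t\xi_t$ satisfy $\|S_n\|_{\Lambda_n^{-1}}\le4a$ for all $n\le K$.*

*Proof.* Rescale so that $a=\sqrt L$. For fixed $\theta$, let $Z_t=\theta^\top x_t\xi_t\,\mathbf 1\{\|\theta\|^2_{\Lambda_{t-1}}\le L\}$. Then $|Z_t|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the process $\exp\sum_{t\le n}(Z_t-(\theta^\top x_t)^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,
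$$
\theta^\top S_n\le2L\quad\text{whenever }\|\theta\|^2_{\Lambda_n}\le L .
$$
Apply this to a net of the ball of radius $\sqrt{L/\lambda}$, with mesh $e^{-\ell/2}/4$ times that radius. Its size is at most $(1+8e^{\ell/2})^d\le e^{3d\ell}$.

If $S_n\ne0$, some net point $\theta$ is within $\sqrt L/4$, in $\Lambda_n$-norm, of $\frac34\sqrt L\,\Lambda_n^{-1}S_n/\|S_n\|_{\Lambda_n^{-1}}$. It satisfies $\|\theta\|^2_{\Lambda_n}\le L$ and $\theta^\top S_n\ge\frac12\sqrt L\,\|S_n\|_{\Lambda_n^{-1}}$. The claim follows. ∎

### Step 3: Transition noise and anchor noise

Fix $h$ and $\bullet$. Let $\chi(y)=y^2/(2H)$ if $\bullet=\circ$, and $\chi(y)=y$ otherwise. This map is increasing and 1-Lipschitz on $[0,H]$. Put $x_t=\psi_t/\sigma_t$, and condition on everything up to $z_t$, before $s'_t$ and $I_t$ are drawn. In the notation of Lemma 4, $\|x_t\|_{\Lambda_{t-1}^{-1}}\le u_t/\sigma_t$.

Suppose round $k(t)$ is valid, and write $U_t^\pm=U^{k(t),\pm}_{h+1}$. For a fixed $f:\mathcal S\to[0,H]$, let $f_t$ be $f$ clipped pointwise to $[U_t^-,U_t^+]$, and let $\phi_t=\chi(f_t)-\chi(U_t^+)$. Define
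$$
\sigma_t\,\xi_t=\chi(U_t^+)(s_t')-P_h\chi(U_t^+)(z_t),
$$
$$
\sigma_t\,\xi'_t(f)=\big[\phi_t(s_t')-P_h\phi_t(z_t)\big]+\Big(\frac{I_t}{q_t}-1\Big)\big[\chi(f_t(s_t'))-V_t^\bullet\big].
$$
In invalid rounds set both to zero. Both sequences are martingale differences.

*The first sequence.* A 1-Lipschitz map does not increase variance, so (3) and (10) bound the conditional variance of $\xi_t$ by $1$. Also
$$
(u_t/\sigma_t)|\xi_t|\le Hu_t/\sigma_t^2\le1/(\kappa\beta)=\beta/\Gamma .
$$
Lemma 4 applies with $a=\beta/16$ and $L=6d\ell$.

*The second sequence.* Its two summands are uncorrelated, because the second has mean zero given $s_t'$.

The function $\phi_t$ takes values in $[-H,0]$, and $P_h\phi_t^2\le HP_h(U_t^+-U_t^-)\le Hg_t$ at $z_t$. So the first summand contributes at most $1/\kappa$ to the variance of $\xi_t'$, and at most $\beta/\Gamma$ to $(u_t/\sigma_t)|\xi_t'|$.

The second summand vanishes if $q_t=1$. Otherwise (8) gives $|\chi(f_t(s_t'))-V_t^\bullet|\le\Delta_t$. By (4), its two contributions are at most
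$$
\frac{\Delta_t^2}{\sigma_t^2q_t}\le\frac1\kappa\qquad\text{and}\qquad\frac{u_t\Delta_t}{\sigma_t^2q_t}\le\frac{\beta}{2\Gamma}.
$$
Thus $\xi_t'(f)$ has conditional variance at most $2\beta^2/\Gamma$, and $(u_t/\sigma_t)|\xi'_t(f)|\le2\beta/\Gamma$. Lemma 4 applies with $a=\beta/16$ and $L=\Gamma/512$.

### Step 4: Covering the teachers

The maps $\psi_i$ are fixed before learning. By Lemma 2, each $U^{k,\pm}_{h+1}$ is therefore determined by $O(dH\ell)$ vectors $w^{k',\pm}$ and matrices $\beta(\Lambda^{k'})^{-1/2}$, together with $\sqrt J(M^k)^{-1/2}$.

These parameters have norm $e^{O(\ell)}$; for the vectors, use $|y_t^{k,\bullet}|\le3HK$. Minima, maxima and clipping are 1-Lipschitz, so the teacher is $O(\sqrt D)$-Lipschitz in its parameters. Hence all possible teachers have a deterministic $K^{-2}$-net $\mathcal C$ in sup norm with $\log|\mathcal C|\lesssim d^3H\ell^2$. The minimum over $N$ clients adds no parameters.

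Choose $C_0$ so that $\Gamma/512\ge\log|\mathcal C|+6d\ell$. A union bound over $h$, $\bullet$ and $\mathcal C$ has failure probability at most $6He^{-3d\ell}\le1/K$.

The map $f\mapsto\xi_t'(f)$ is $3K$-Lipschitz. Also, for any real vector $c$,
$$
\Big\|\sum_{t\le n}x_tc_t\Big\|_{\Lambda_n^{-1}}\le\|c\|_2. \tag{11}
$$
So, outside the failure event, every possible teacher $f$ and every $n$ satisfy
$$
\Big\|\sum_{t\le n}x_t\big(\xi_t+\xi_t'(f)\big)\Big\|_{\Lambda_n^{-1}}\le\frac\beta2+3. \tag{12}
$$

### Step 5: Induction

Assume (12). We prove (6) by induction on increasing $k$ and, within a round, decreasing $h$. Take $f=U^{k,-}_{h+1}$ if $\bullet=-$, and $f=U^{k,+}_{h+1}$ otherwise.

All earlier rounds are valid, and (8) holds at step $h+1$ of round $k$. By monotonicity, $U_t^-\le f\le U_t^+$ whenever $k(t)<k$. Thus $f_t=f$, and the definitions give
$$
\frac{y_t^{k,\bullet}-\mathcal T_hU^{k,\bullet}_{h+1}(z_t)}{\sigma_t}=\xi_t+\xi_t'(f).
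$$
Let $w$ represent $\mathcal T_hU^{k,\bullet}_{h+1}$. For some numbers $|c_t|\le\epsilon H/\sigma_t\le\epsilon\sqrt H$,
$$
\Lambda_h^k(w_h^{k,\bullet}-w)=\sum_{t:\,k(t)<k}x_t\big(\xi_t+\xi'_t(f)+c_t\big)-H^{-2}w .
$$
By (11) and (12),
$$
\|w_h^{k,\bullet}-w\|_{\Lambda_h^k}\le\beta/2+3+\epsilon\sqrt{HK}+5\sqrt d\le\beta .\qquad∎
$$

## Appendix D: Proof of Theorem 1

Let $\mathbf 1_t$ indicate that round $k(t)$ is valid, and put $B=\mathbb E\sum_t\mathbf 1_tF_t$.

### Step 1: One episode

Consider client $i$ in a valid round. Let $\mathbb E_\pi$ denote expectation over its trajectory given the initial state. The softmax policy satisfies
$$
V^+_{i,h}(s)\le\mathbb E_aQ^+_{i,h}(s,a)+\eta H\log|\mathcal A|\le\mathbb E_aQ^+_{i,h}(s,a)+\nu .
$$
Since $V^\star\le U^+\le V_i^+$, unrolling the Bellman equation and using (9) gives
$$
(V_1^\star-V_1^\pi)(s_1)\le\mathbb E_\pi\sum_h\big[(Q^+_{i,h}-\mathcal T_hU^+_{h+1})(z_h)+\nu\big]\le2\,\mathbb E_\pi F_t. \tag{13}
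$$
By Lemma 3, $\sum_i\mathbb E\,\mathrm{Reg}_i\le2B+H$. Since $U^+-U^-\le V_i^+-V_i^-$, the same recursion gives
$$
(V^+_{i,h}-V^-_{i,h})(s)\le4\,\mathbb E_\pi\Big[\sum_{h'\ge h}b_{t,h'}\,\Big|\,s_h=s\Big]. \tag{14}
$$
Together with (10), this implies $\mathbb E_\pi\sum_hg_{t,h}\le4H\,\mathbb E_\pi F_t$.

For the variances, $\mathbb V_hU^+_{h+1}\le P_h(V^+_{i,h+1})^2-(P_hU^+_{h+1})^2$. By (9),
$$
V^+_{i,h}(s_h)^2-\big(P_hU^+_{h+1}(z_h)\big)^2\le2H\big(1+2b_{t,h}-2\nu+V^+_{i,h}(s_h)-Q^+_{i,h}(z_h)\big).
$$
Taking expectations and telescoping yields $\mathbb E_\pi\sum_h\mathbb V_hU^+_{h+1}(z_h)\le2H^2+4H\,\mathbb E_\pi F_t$. Using (10) again,
$$
\mathbb E\sum_{t,h}\mathbf 1_tA_{t,h}\le3H^2K+(12H+4\kappa H^2)B. \tag{15}
$$

### Step 2: Summing the widths

There are three cases in (3):

- If $\sigma^2=A$, then $\beta u=\beta\sqrt{A\tau}$.
- If $\sigma^2=\kappa H\beta u$, then $\beta u=\Gamma H\tau$.
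- If $\sigma^2=Nu^2$, then $N\tau=1$.

Since $A\le(2+\kappa)H^2$, in every case
$$
\min\{\beta u,H\}\le\beta\sqrt{A\tau}+(\Gamma+N)H\tau,\qquad \min\{\beta u,H\}^2\le(2\beta^2+\Gamma+N)H^2\tau. \tag{16}
$$
Cauchy–Schwarz, Lemma 2 and (15) give
$$
B\le\beta\sqrt{3dH\ell}\,\sqrt{3H^2K+(12H+4\kappa H^2)B}+3(\Gamma+N)dH^2\ell+2HK\nu .
$$
Solving for $B$ and using $\kappa\beta^2=\Gamma$,
$$
B\lesssim\beta\sqrt{dH^3K\ell}+\beta^2dH^2\ell+\Gamma dH^3\ell+NdH^2\ell+HK\nu .
$$
Because $\epsilon\sqrt{d\ell}\,H^2\le\nu\le1$, the part $2\epsilon\sqrt{HK}$ of $\beta$ contributes $O(K\nu)$. Hence $B\lesssim\bar B$, which proves (7).

### Step 3: Communication

By (14) and Jensen's inequality, $\mathbb E_\pi\Delta_{t,h}^2\le16H\,\mathbb E_\pi\sum_{h'}b_{t,h'}^2$ in valid rounds. By (4), $\sigma_t^2\ge H$ and Lemmas 2 and 3, the expected number of anchors is at most
$$
2H+3\Gamma dH\ell+16\kappa H\,\mathbb E\sum_{t,h}b_{t,h}^2 .
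$$
By (16), $\sum_{t,h}b^2_{t,h}\lesssim(\beta^2+\Gamma+N)dH^3\ell+HK\nu^2$. Since $\beta^2\ge d\ell$ and $\beta^2\ge\epsilon^2HK$, the expected number of anchors is
$$
\lesssim\Gamma(\Gamma+N)H^4+\Gamma JH^5\log^2(e|\mathcal A|)=\tilde O(m).
$$

The expected number of audits is at most $B/\Theta+1\lesssim Nd\ell$. Each publishes $H$ states and uses $NdH|\mathcal A|$ scalars. Each round uses $O(N)$ scalars per anchor, $O(NHd^2)$ scalars for the regressions, and $O(NH)$ signals. Calibration uses $O(NDd)$ scalars. Summing over the $O(dH\ell)$ rounds completes the proof. ∎

## Appendix E: Proof of Theorem 2

Condition on the history before a time step in a valid round. Let $\mathbb E_i$ denote expectation over a trajectory of client $i$, including its initial state. For any trajectory, put $F^{(i)}=\sum_hb_{i,h}(z_h)$. Let $E$ be the event that all its $H$ states are agreed.

The expression (2) is 1-Lipschitz in $\psi_i(z)$ with respect to $\rho^k$. At an agreed state, therefore, $|Q^+_{i,h}-Q^+_{j,h}|\le\eta$ for all $i,j$ and all actions. This has two consequences.

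First, $\pi_{j,h}(a|s)\le e^{2/H}\pi_{i,h}(a|s)$ at agreed states. The clients share the initial distribution and the transitions. So on $E$, the trajectory law of client $j$ is at most $e^2$ times that of client $i$.

Second, by (9), the sum inside (13) for client $j$ is at most $2F^{(i)}+H\eta$ on $E$. It is at most $2F^{(j)}$ everywhere.

For every $i$, the expected regret of client $j$ in this time step is thus at most
$$
2e^2\,\mathbb E_iF^{(i)}+H\eta+2\,\mathbb E_j\big[\mathbf 1_{E^c}F^{(j)}\big].
$$
The last expectation equals $\Theta$ times the probability that client $j$ audits a trajectory outside $E$. Whenever that happens, $M$ is updated. By Lemma 2, it happens in at most $10d\ell$ time steps.

Average over $i$, sum over time steps, and add the contribution of invalid rounds:
$$
\mathbb E\,\mathrm{Reg}_j\le\frac{2e^2B}{N}+TH\eta+20d\ell\,\Theta+H\lesssim\frac{\bar B}N .\qquad∎
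$$

## Appendix F: Proof of Corollary 1

Constants here depend on $p,c_0,B_0$ and the bandwidth range. Let $L=\log(4|\mathcal A|HK)$ and $n=\lceil C_1L\rceil$.

Partition $[-1,1]^p$ into cubes of side $1/(2pn^2)$. A frequency falls in any given cube with probability at least $cn^{-2p}$. For $C$ large relative to $C_1$, every client hits every cube with probability at least $1-e^{-L}$. Work on this event, and let $\omega_j$ be one client's frequencies in $[-1,1]^p$.

Let $q$ be a polynomial of degree at most $n$. Markov's inequality bounds its partial derivatives on $[-1,1]^p$ by $n^2\sup_{[-1,1]^p}|q|$. Hence $\sup_{[-1,1]^p}|q|\le2\max_j|q(\omega_j)|$. The Chebyshev growth bound along lines through the origin then gives
$$
|q(\omega)|\le2\big(2\max\{1,\|\omega\|\}\big)^n\max_j|q(\omega_j)| .
$$
The moment condition on $\mu$ implies $|\int q\,d\mu|\le H(C_2n)^{n/2}\max_j|q(\omega_j)|$. By Hahn–Banach, there are $c_j\in\mathbb C$ with $\sum_j|c_j|\le H(C_2n)^{n/2}$ and $\sum_jc_jq(\omega_j)=\int q\,d\mu$ for all such $q$.

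Apply this to the degree-$n$ Taylor polynomial of $\omega\mapsto e^{\mathrm i\omega^\top s}$, whose remainder is at most $\|\omega\|^{n+1}/(n+1)!$. We obtain
$$
\Big|\mathcal T_hf(s,a)-\sum_jc_je^{\mathrm i\omega_j^\top s}\Big|\le H(C_3/n)^{n/2}\le He^{-3L}
$$
for large $C_1$. Taking real parts proves Assumption 1 with $\zeta=e^{-3L}$ and $D=O(|\mathcal A|L^{2p+1})$. Theorem 2 gives the bound, and the exceptional event adds at most $HTe^{-L}\le1$. ∎

## Appendix G: Proof of Proposition 1

We use the following theorem of Bar-Yossef et al. (2004). Two parties hold $x,y\in\{0,\dots,n\}^S$. Distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge n$, with error probability at most $0.1$, requires $\Omega(S/n^2)$ bits.

Take $n=\lceil1/\zeta\rceil\ge3$, $\mathcal F_1=\mathrm{span}\{1,x\}$ and $\mathcal F_2=\mathrm{span}\{1,y\}$, and run the protocol. Client 1 looks for $\|w\|\le1$ with $\|\varphi_1^\top w-x/n\|_\infty\le0.1$. If there is none, the answer is "far".

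Otherwise client 1 sends a vector $\tilde w$ within $0.1/S$ of $w$, using $O(d'\log S)$ bits. Client 2 answers "near" exactly when $\|\varphi_2^\top\tilde w-y/n\|_\infty\le0.3+1/n$.

Suppose both guarantees of the protocol hold. Whenever $w$ exists, $\|\varphi_2^\top\tilde w-x/n\|_\infty\le0.3$.

- In the near case, the MDP with reward $x/n$ and state-independent transitions satisfies Assumption 1. So $w$ exists and the answer is "near".
- In the far case, either no $w$ exists or client 2 sees a distance of at least $0.7>0.3+1/n$. The answer is "far".

The protocol and the extra $O(d'\log S)$ bits therefore use $\Omega(\zeta^2S)$ bits in total. ∎
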